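# How far multipath matching pursuit can outperform basis pursuit on the same sensing matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The multipath matching pursuit (MMP) with $L$ child paths per candidate lies between the orthogonal matching pursuit and exhaustive search. We ask how much more sparsity it can recover than basis pursuit (BP) on the same matrix. Suppose that $2\le L\le K$ and that the MMP recovers every $K$-sparse signal from a real underdetermined matrix, and put $\ell=L-1$. If the restricted isometry constant satisfies $\delta_K\le\delta<1$, we prove that BP recovers every signal of sparsity $K-O_\delta(\ell\ln(2K/\ell))$. This order is attained for every $\delta>1/3$ and all sufficiently large $K/\ell$; below $1/3$ it is known that there is no gap. Without a bound on the conditioning, two child paths can recover all $K$-sparse signals from $2K$ measurements while BP fails at sparsity two. However, the gap grows only polylogarithmically with the restricted condition number. As a consequence, for unit-norm columns, a support recovery guarantee for the MMP under $x_{\min}>c\|v\|_2$, with noise $v$ and $c\ge1$, limits the gap to $O(\ell\ln^2(2cK))$.

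**Keywords** compressed sensing, multipath matching pursuit, basis pursuit, null space property, restricted isometry property

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x$, where $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$ and $M<N$. We call $x$ $K$-sparse if it has exactly $K$ nonzero entries. The restricted isometry constant (RIC) $\delta_K$ is the least number such that
$$(1-\delta_K)\|w\|_2^2\le\|\Phi w\|_2^2\le(1+\delta_K)\|w\|_2^2$$
whenever $w$ has at most $K$ nonzero entries.

Two standard recovery methods are basis pursuit (BP), which minimizes $\|z\|_1$ subject to $\Phi z=y$, and the orthogonal matching pursuit (OMP). Tropp's exact recovery condition [1] characterizes, up to ties, uniform recovery by the OMP, and it is also sufficient for BP. Thus the OMP has no advantage over BP in uniform recovery. The multipath matching pursuit (MMP) of Kwon, Wang and Shim [2] follows the $L$ best columns at every step and examines up to $L^K$ supports. It is the OMP for $L=1$ and exhaustive search for $L=N$, so at some point it must overtake BP.

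Zhao, Bai and Tao [3] proved that the MMP recovers all $K$-sparse signals if $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$, and they gave guarantees for several noise models. Li, Wang and Yuan [4] obtained the optimal condition $\delta_{K+L}<\sqrt{L/(K+L)}$. For $L\ge K/3$ this is precisely the sharp condition of Cai and Zhang [5] for BP. These conditions therefore do not show what the search tree gains over one linear program.

In this paper we compare the two algorithms on each individual matrix. Let $K_{\rm BP}$ be the largest $k$ such that every vector with at most $k$ nonzero entries is the unique BP solution for its measurements. If the MMP recovers every $K$-sparse signal, how large can $K-K_{\rm BP}$ be? For $2\le L\le K$ and $\ell=L-1$ we obtain the following answers.

- Under $\delta_K\le\delta$ with fixed $\delta\in(1/3,1)$, the largest gap has order exactly $\ell\ln(K/\ell)$ once $K/\ell$ is large (Theorems 1 and 2). For $\delta_K<1/3$ there is no positive gap, by [6].
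- For restricted condition number $\kappa$, the gap is $O(\ell\ln(2\kappa)\ln(2\kappa K/\ell))$. Some dependence on $\kappa$ is necessary, since the gap can be $K-\ell$ (Theorems 3 and 4).
- For unit-norm columns, a noise guarantee of the form studied in [3] can replace the conditioning assumption (Theorem 5).

To our knowledge, no implication from the success of the MMP to that of BP was known for $L\ge2$. The closest earlier work includes the multi-branch exact recovery condition of Rossi, Haimovich and Eldar [7], to which Lemmas 2 and 3 below are related. It also includes bounds on false selections of the Lasso under isometry conditions [8, 9]. Those bounds are of the order of the sparsity, whereas we need a logarithmic count and allow any $\delta_K<1$.

Section 2 reviews the MMP and collects the lemmas. Section 3 treats the noiseless and noisy cases, and Section 4 concludes.

## 2 The MMP algorithm and some preliminary results

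### 2.1 Review of the MMP algorithm

The MMP starts from the empty candidate. For each candidate $s$, it projects $y$ off ${\rm span}(\Phi_s)$ to obtain a residual $r$. It then creates one child for each of the $L$ indices with the largest $|\phi_j^*r|$, where $*$ denotes the transpose. After $K$ iterations it returns the least-squares estimate on the candidate with the smallest $\|r\|_2$. For $l_\infty$ bounded noise, [3] uses $\|\Phi^*r\|_\infty$ instead. Our results hold for both final rules.

Throughout, $M<N$, $2\le L\le K<N$ and $\ell=L-1$. We say that the MMP is *exact at level $K$* if it returns $x$ from $\Phi x$ for every $K$-sparse $x$. Our upper bounds require this for just one deterministic tie-breaking rule. Our examples work for every rule.

The restricted condition number $\kappa_K$ is the ratio of the maximum to the minimum of $\|\Phi w\|_2^2$ over unit vectors with at most $K$ nonzero entries. We have $\kappa_K\le(1+\delta_K)/(1-\delta_K)$ when $\delta_K<1$, with equality after a suitable scaling of $\Phi$. Scaling $\Phi$ affects neither algorithm.

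### 2.2 Recovery conditions and auxiliary results

**Lemma 1** (null space property [10, Chapter 4]). $K_{\rm BP}\ge k$ if and only if $\|h_T\|_1<\|h_{T^C}\|_1$ for all nonzero $h\in\ker\Phi$ and all $|T|\le k$.

**Lemma 2.** Suppose that the MMP is exact at level $K$. Then:

(a) $N>2K$, and any $2K$ columns are linearly independent.

(b) If $1\le|S|\le K$ and $u\in{\rm span}(\Phi_S)$, then at most $\ell$ indices satisfy $|\phi_j^*u|>\|\Phi_S^*u\|_\infty$.

*Proof.* A nonzero vector with at most $2K$ nonzero entries is a difference of two $K$-sparse vectors, so it cannot lie in $\ker\Phi$. Since $\ker\Phi\ne\{0\}$, (a) follows.

Suppose that (b) fails with $|S|<K$. Choose $j\notin S$ minimizing $|\phi_j^*u|$, with the longest column among the minimizers. If $|\phi_j^*u|\le\|\Phi_S^*u\|_\infty$, then (b) also fails for $S\cup\{j\}$. Otherwise replace $u$ by $u-\epsilon\,{\rm sign}(\phi_j^*u)\phi_j$ with small $\epsilon>0$. Every other minimizer $i$ has $|\phi_i^*\phi_j|<\|\phi_j\|_2^2$ by (a). Hence all $N-|S|-1\ge L$ indices outside $S\cup\{j\}$ now have a larger absolute correlation than every index inside it, and (b) again fails.

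We may thus assume that $|S|=K$. After a small perturbation, $u=\Phi x$ with ${\rm supp}(x)=S$. The first iteration on $u$ selects no index of $S$, so no final candidate equals $S$. This contradicts exactness. ∎

**Lemma 3.** Suppose that any $2K$ columns are linearly independent, with $N>2K$. Suppose also that, for every $|S|=K$ and nonzero $u\in{\rm span}(\Phi_S)$, at most $\ell$ indices $j\notin S$ satisfy $|\phi_j^*u|\ge\|\Phi_S^*u\|_\infty$. Then the MMP is exact at level $K$.

*Proof.* Let $S={\rm supp}(x)$. A candidate $s\subsetneq S$ has a nonzero residual in ${\rm span}(\Phi_S)$ that is orthogonal to $\Phi_s$. By hypothesis, one of its children adds an index of $S\setminus s$. Thus $S$ is a final candidate, and by independence it is the only one with zero residual. ∎

The next two lemmas are used only in Appendix A. Put $\theta_0=2^{-14}$.

**Lemma 4** (restricted invertibility). If $0\preceq Z\preceq I$ is $p\times p$ with diagonal entries at least $\theta_0$, there is a set $R$ with $|R|\ge\lfloor\theta_0p/4\rfloor$ and $Z_{RR}\succeq(\theta_0/4)I$.

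This is [11, Theorem 2] for the operator $Z^{1/2}$, the standard basis and $\epsilon=1/2$.

**Lemma 5** (partial coloring). If a matrix $Z$ has $p$ columns, each of squared norm at most $2\theta_0$, there is $\chi\in[-1,1]^p$ with $\|Z\chi\|_\infty\le1/8$ and at least $p/4$ entries equal to $1$.

*Proof.* Let $v_i$ be the nonzero rows. By [12, Theorem 4] and compactness, if $c_i\ge0$ and $\sum_i\exp(-c_i^2/16)\le p/16$, then some $\chi\in[-1,1]^p$ has $|v_i^*\chi|\le c_i\|v_i\|_2$ for all $i$ and at least $p/2$ entries equal to $\pm1$. Take $c_i=1/(8\|v_i\|_2)$. Since $\exp(-s)\le1/(2s)$ for $s>0$, the sum is at most $512\sum_i\|v_i\|_2^2\le p/16$. Change the sign of $\chi$ if necessary. ∎

## 3 Main results

### 3.1 The gap for a fixed RIC in the noiseless case

#### 3.1.1 *Upper bound*

**Theorem 1.** Let $0<\delta<1$. If $\delta_K\le\delta$ and the MMP is exact at level $K$, then
$$K-K_{\rm BP}\le\ell\left(26+\frac{\ln(K/\ell)+2\ln(1/(1-\delta))}{2\ln(1/\delta)}\right).\tag{1}$$

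We first turn a failure of BP into a matrix problem whose dimension is the gap minus two.

**Lemma 6.** Suppose that the MMP is exact at level $K$, that $\kappa\ge\kappa_K$, and that $n=K-K_{\rm BP}-2\ge1$. There are a symmetric $n\times n$ matrix $H$ with $I\preceq H\preceq\kappa I$ and a vector $d\in(0,\infty)^n$ with $\|d\|_2\le\kappa\sqrt K$ that have the following property.

**(P)** If a vector $g$, an index set $W$ and a number $\tau\ge0$ satisfy $(Hg)_W=d_W$ and $-2-\tau\le g_j\le\tau$ for all $j\notin W$, then at most $\ell$ entries of $g$ exceed $\tau$.

*Proof.* Scale $\Phi$ so that the Gram matrix of any $K$ columns has spectrum in $[1/\kappa,1]$. By Lemma 1, the $K_{\rm BP}+1$ largest entries of some nonzero $h\in\ker\Phi$ carry at least half of $\|h\|_1$. Let $T$ index its $K_{\rm BP}+2$ largest entries. Lemma 2(a) shows that $h$ has more than $2K$ nonzero entries, so $\|h_T\|_1>\|h_{T^C}\|_1$. Put $s={\rm sign}(h_T)$.

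Let $z$ minimize
$$\tfrac12\|\Phi z\|_2^2-s^*z_T+\|z_{T^C}\|_1$$
among vectors with at most $n$ nonzero entries outside $T$. A minimizer exists because any $K$ columns are independent. Put $r=\Phi z$ and $B={\rm supp}(z)\setminus T$. Stationarity gives $\Phi_T^*r=s$ and $\phi_j^*r=-{\rm sign}(z_j)$ for $j\in B$.

If $|B|<n$, we could also vary any other single coordinate, which gives $\|\Phi^*r\|_\infty\le1$. Then $0=h^*\Phi^*r\ge\|h_T\|_1-\|h_{T^C}\|_1>0$, a contradiction. Hence $|B|=n$, and $U=T\cup B$ has $K$ elements.

Change the signs of columns in $B$ so that $d=-z_B$ is positive; this preserves the conclusions of Lemma 2. Let $G=\Phi_U^*\Phi_U$ and $H=(G^{-1})_{BB}$. Since $Gz_U=(s,\mathbf 1)$, the bounds on $H$ and $d$ follow.

For $g$ as in (P), put $w=z_U+G^{-1}(0,g)$ and $u=\Phi_Uw$. Then
$$w_B=Hg-d,\qquad\Phi_T^*u=s,\qquad\Phi_B^*u=\mathbf 1+g.$$
Thus $u\in{\rm span}(\Phi_S)$ for $S=U\setminus W$, and $\|\Phi_S^*u\|_\infty\le1+\tau$. Lemma 2(b) gives (P). ∎

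Padding $g$ with zeros shows that every restriction $(H_{BB},d_B)$ also has property (P). In Lemmas 7–9, $H$ and $d$ are those of Lemma 6, and $B$ is any subset of their indices. In the proofs we write $H,d$ for $H_{BB},d_B$.

**Lemma 7.** There is $V\subseteq B$ with $|V|\le\ell$ and $\|d_{B\setminus V}\|_2\le\frac{\kappa-1}{\kappa+1}\|d_B\|_2$.

*Proof.* Maximize $d^*g-\frac12g^*Hg$ over $g\ge0$. Put $V={\rm supp}(g)$ and $f=Hg$. The optimality conditions are $f\ge d$ and $f_V=d_V$, so (P) with $\tau=0$ gives $|V|\le\ell$.

Put $\rho=(\kappa-1)/(\kappa+1)$. Since $\|I-\frac{2\kappa}{\kappa+1}H^{-1}\|_2\le\rho$ and $H^{-1}f$ vanishes outside $V$, we have $\|f_{B\setminus V}\|_2\le\rho\|f\|_2$. Therefore
$$(1-\rho^2)\|d_{B\setminus V}\|_2^2\le(1-\rho^2)\|f_{B\setminus V}\|_2^2\le\rho^2\|d_V\|_2^2,$$
which is the claim. ∎

Lemma 7 makes $d$ small but does not exhaust its entries. The next lemma finishes the count. Its use of sign patterns and a quadratic extremal problem was suggested by Bang's solution of the plank problem [13].

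**Lemma 8.** $|B|\le15\ell+2\|d_B\|_2^2$.

*Proof.* Fix $\sigma\in\{\pm1\}^B$. For $J\subseteq B$, maximize
$$F(g)=\sum_j\sigma_jd_jg_j-\tfrac12g^*Hg\quad\text{subject to}\quad g_J=0,\quad\sigma_jg_j\ge0\ \text{ for all }j.$$
The maximum lies in $[0,\|d\|_2^2/2]$. Start with $J=\emptyset$. Whenever the maximizer has an entry with $|g_j|>2$, add $j$ to $J$ and solve again. As $H\succeq I$, each addition lowers the maximum by more than $2$. The process therefore ends with $\|g\|_\infty\le2$ and $|J|\le\|d\|_2^2/4$.

Let $A={\rm supp}(g)$. The optimality conditions give
$$(Hg)_j=\sigma_jd_j\quad(j\in A),\qquad\sigma_j(Hg)_j\ge d_j>0\quad(j\notin A\cup J).\tag{2}$$
Apply (P) with $\tau=0$ to $g$ and to $-g$, taking for $W$ the set of positive entries in each case. This gives $|A|\le2\ell$.

Record $A$, $J$ and the signs $\sigma_{A\cup J}$. By (2), this record determines $g$ and then all of $\sigma$. The record is a word of length $|B|$ over one blank and four nonblank letters, with at most $t=2\ell+\|d\|_2^2/4$ nonblank positions. Give each nonblank letter weight $1/8$ and sum the product weights over all words. Since there are $2^{|B|}$ distinct records,
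$$2^{|B|}8^{-t}\le(1+4/8)^{|B|}.$$
Thus $|B|\le t\ln8/\ln(4/3)\le7.5t$. ∎

*Proof of Theorem 1.* We may assume $n=K-K_{\rm BP}-2\ge1$. Apply Lemma 6 with $\kappa=(1+\delta)/(1-\delta)$, so that $\|d\|_2^2\le4K/(1-\delta)^2$. Apply Lemma 7 successively
$$m=\left\lceil\frac{\ln(K/\ell)+2\ln(1/(1-\delta))}{2\ln(1/\delta)}\right\rceil$$
times. This removes at most $m\ell$ indices and leaves a set $B$ with $\|d_B\|_2^2\le4\ell$. Lemma 8 gives $|B|\le23\ell$. Hence $K-K_{\rm BP}\le2+(m+23)\ell$, which implies (1). ∎

**Remark 1.** For fixed $\delta$ and $L=o(K)$, exactness of the MMP implies $K_{\rm BP}\ge(1-o(1))K$. The proof uses only uniqueness and the first iteration, so it also covers every deterministic pruned version of the MMP.

#### 3.1.2 *Lower bound*

Cai and Zhang [6] showed that $\delta_K<1/3$ implies $K_{\rm BP}\ge K$ for $K\ge2$. The order in (1) is attained as soon as this threshold is passed.

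**Theorem 2.** For every $\delta\in(1/3,1)$ there are $c_\delta,\Lambda_\delta>0$ with the following property. Whenever $L\ge2$ and $K/\ell\ge\Lambda_\delta$, there is a matrix with columns of equal norm and $\delta_K\le\delta$ on which the MMP is exact at level $K$ and
$$K-K_{\rm BP}\ge c_\delta\,\ell\ln(K/\ell).$$

*Proof.* We use two simplices with nearly equal centers, which make BP fail, and attach $\ell$ chains of columns to them.

*Step 1: construction.* Fix a small $\gamma\in(0,1/5]$, and put $\nu=1+\gamma$ and $\Lambda=K/\ell$. Asymptotic notation refers to $\Lambda\to\infty$ with $\gamma$ fixed, and is uniform in $\ell$. Set
$$q=\left\lfloor\frac{\ln\Lambda}{32\ln(1/\gamma)}\right\rfloor,\quad p=4q+1,\quad k=K-q\ell,\quad k'=\lceil\nu k\rceil,\quad\omega=\frac{\Lambda^{-1/4}}k.$$
Also put $A_0=1/(2-\gamma/2)$ and $A_1=1/(2-\gamma)$.

The chain columns are unit vectors $\chi_{i,j}$, for $1\le i\le\ell$ and $1\le j\le p$. Neighbors satisfy $\chi_{i,j}^*\chi_{i,j+1}=-\gamma$, and all other pairs are orthogonal. Their Gram matrix has spectrum in $[1-2\gamma,1+2\gamma]$. Let $\psi$ be their sum.

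Take $a_0$ orthogonal to all chains, with $\|a_0\|_2^2=A_0/k$. Take $a_1$ in their span with
$$a_1^*\chi_{i,1}=\rho>0,\qquad a_1^*\chi_{i,j}=0\ \ (j>1),\qquad\|a_1\|_2^2=(A_1-A_0)/k.$$
Then $\rho=\Theta((k\ell)^{-1/2})$. Put $a=a_0+a_1$ and $b=a-\omega\psi$. Note that $\ell p=o(k)$ and $\|\omega\psi\|_2=o(k^{-1/2})$.

The remaining columns are indexed by sets $T$ and $T'$ of sizes $k$ and $k'$:
$$\phi_j=a+\alpha\zeta_j\quad(j\in T),\qquad\phi_j=b+\beta\zeta_j\quad(j\in T').$$
The two families $\zeta_j$ have Gram matrices $I-\mathbf 1\mathbf 1^*/k$ and $I-\mathbf 1\mathbf 1^*/k'$. They are orthogonal to each other, to $a_0$ and to the chains. The factors $\alpha,\beta=1+o(1)$ make the columns unit vectors. We have $N=k+k'+\ell p>2K$ columns in dimension $M=N-1$.

For $u=\Phi w$, put $X=\sum_{j\in T}w_j$ and $Y=\sum_{j\in T'}w_j$. The component of $u$ orthogonal to the $\zeta_j$ is
$$u_0=(X+Y)a-\omega Y\psi+\sum_{i,j}w_{i,j}\chi_{i,j}.\tag{3}$$

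*Step 2: BP and the RIC.* The kernel is spanned by the vector with entries $-1/k$ on $T$, $1/k'$ on $T'$ and $\omega$ on the chains. It has full support, so any $2K$ columns are independent. Since $\omega pk'=o(1)$, the set $T$ together with $\ell$ indices of $T'$ carries more than half of its $l_1$ norm. Lemma 1 gives
$$K-K_{\rm BP}>(q-1)\ell.\tag{4}$$

For a unit vector $w$ with at most $K$ nonzero entries, $|X|+|Y|\le\sqrt K$ and
$$\|u\|_2^2=\alpha^2\Big(\|w_T\|_2^2-\frac{X^2}k\Big)+\beta^2\Big(\|w_{T'}\|_2^2-\frac{Y^2}{k'}\Big)+\|u_0\|_2^2=1-\frac{(X-Y)^2}{2k}+E.$$
Here $|E|\le C_0\sqrt\gamma+o(1)$ with $C_0$ absolute, by (3) and because $A_0$ and $A_1$ are within $\gamma$ of $1/2$. Moreover $(X-Y)^2/(2k)\le1/2+o(1)$. As $(1+\delta)/(1-\delta)>2$, we can choose $\gamma$ so that $\kappa_K\le(1+\delta)/(1-\delta)$ for large $\Lambda$. A final scaling then gives $\delta_K\le\delta$.

It remains to verify the correlation condition of Lemma 3. Let $|S|=K$, ${\rm supp}(w)\subseteq S$ and $u=\Phi w\ne0$. Put $\mu=\|\Phi_S^*u\|_\infty>0$.

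*Step 3: the chains.* Assume in this step that $\mu\le1$ and $Y=O(k)$. Fix a chain, with coefficients $w_1,\dots,w_p$ and $w_0=w_{p+1}=0$. By (3), its correlations with $u$ are
$$c_j=w_j-\gamma(w_{j-1}+w_{j+1})+D\,\mathbf 1_{\{j=1\}}+o(1),\qquad D=(X+Y)\rho.$$
Let $f$ be its first position outside $S$, if there is one. Since $w_f=0$, the equations at positions of $S$ beyond $f$ give $\max_{j>f}|w_j|\le5/3+o(1)$. Hence
$$|c_j|\le2/3+o(1)\quad\text{at every position }j>f\text{ outside }S.\tag{5}$$

For $f>1$, consider the tridiagonal Gram matrix of the first $f-1$ positions. By the Neumann series, its inverse is entrywise nonnegative, has row sums at most $5/3$, and has $(f-1,1)$ entry at least $\gamma^{f-2}$. If $D\ge0$, it follows that $w_{f-1}\le-D\gamma^{f-2}+O(1)$, and so
$$c_f\ge D\gamma^{f-1}-O(1).\tag{6}$$
For $f=1$, (6) is immediate.

*Step 4: the simplices.* The mean correlations of $u$ over $T$ and $T'$ are $t=a^*u$ and $t'=b^*u$. Define
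$$\xi=t-\alpha^2X/k,\qquad\xi'=t'-\beta^2Y/k'.$$
Every column in $T\setminus S$ has correlation $\xi$, and every column in $T'\setminus S$ has correlation $\xi'$. We claim that $\max(|\xi|,|\xi'|)<\mu$ for all large $\Lambda$.

Suppose that this fails along a sequence with $\Lambda\to\infty$. Scale $u$ so that $\max(|\xi|,|\xi'|)=1\ge\mu$. Then $|t|,|t'|\le1$ and $X,Y=O(k)$.

Let $P$ project onto the span of the chain columns in $S$. We have $\|Pu\|_2=O(\sqrt{\ell p})$, and (3) gives
$$(I-P)u_0=(X+Y)(I-P)a-\omega Y(I-P)\psi.$$
Consequently $\|u_0\|_2=O(\sqrt k)$ and
$$t-t'=\omega\psi^*u=o(1),\qquad t=A(X+Y)/k+o(1),\tag{7}$$
where $A=k\|(I-P)a\|_2^2\in[A_0,A_1]$. Substituting the definitions of $\xi$ and $\xi'$ yields
$$\xi+\nu\xi'=\theta t+o(1),\qquad\theta=1+\nu-1/A\in[3\gamma/2,\,2\gamma].\tag{8}$$

Put $\sigma=|S\cap T|/k$ and $\sigma'=|S\cap T'|/k'$. Since $t$ and $t'$ are means and $\mu\le1$,
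$$(1-\sigma)(1-\xi)\le1-t,\qquad\xi'-t'\le\sigma'(1+\xi').\tag{9}$$
Also $\nu\sigma'\le1-\sigma+o(1)$. Pass to a subsequence on which these bounded quantities converge. Their limits satisfy
$$\nu(1-\xi)(\xi'-t)\le(1+\xi')(1-t).\tag{10}$$
By changing signs and passing to a further subsequence, we may assume that $\xi=-1$ throughout or that $\xi'=1$ throughout.

If $\xi=-1$, the limit of (8) gives $\xi'=(1+\theta t)/\nu$, and (10) becomes
$$\gamma+\big[\theta(1+2\gamma)-\gamma(3+2\gamma)\big]t+\theta t^2\le0.$$
The bracket has absolute value at most $3\gamma/2$, and $\theta\ge3\gamma/2$. The discriminant is therefore negative, so this case is impossible.

If $\xi'=1$, then (8) gives $\nu(1-\xi)\ge\nu(2-\gamma)+o(1)$, and $\nu(2-\gamma)>2$. Thus (10) forces $t\to1$. By (7), $D$ is positive and of order $\sqrt\Lambda$.

Let $m$ be the number of chain columns in $S$. Using (9), $k'\ge\nu k$ and $\nu(1-\xi)\ge2$, we obtain, for all sufficiently late terms,
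$$\Lambda^{-1/4}\psi^*u=k(t-t')\le\frac2\nu\big(|S\cap T'|+|S\cap T|-k\big)=\frac2\nu(q\ell-m).\tag{11}$$
By (5) and (6), every chain correlation is at least $-O(1)$. The left side of (11) is therefore at least $-o(\ell)$, and so $m\le2q\ell$.

It follows that at least half of the chains have a position $f$ with $f-1\le4q$. Since $\gamma^{4q}\ge\Lambda^{-1/8}$, (6) shows that the left side of (11) is $\Omega(\ell\Lambda^{1/8})$. The right side is at most $2q\ell=O(\ell\ln\Lambda)$. This contradiction proves the claim.

Finally, scale $u$ so that $\mu=1$. The claim gives $|\xi|,|\xi'|<1$ and hence $Y=O(k)$. By (5), a column outside $S$ with absolute correlation at least $1$ must be the first missing column of a chain. There are at most $\ell$ such columns. Lemma 3 and (4) complete the proof. ∎

**Remark 2.** For $L=2$ and any fixed $\delta\in(1/3,1)$, the largest possible advantage of the MMP over BP is thus $\Theta(\ln K)$ nonzero entries.

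### 3.2 The gap for arbitrary conditioning in the noiseless case

The bound (1) grows faster than $1/(1-\delta)$ as $\delta\to1$. The true dependence is much weaker.

**Theorem 3.** There is an absolute constant $C$ such that, if the MMP is exact at level $K$, then
$$K-K_{\rm BP}\le C\ell\ln(2\kappa_K)\ln(2\kappa_KK/\ell).$$

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 9.** If $t>0$ and $t<d_j\le2t$ for all $j\in B$, then $|B|\le2^{47}\ell\log_2(4\kappa)$.

*Proof of Theorem 3.* We may assume $K-K_{\rm BP}\ge3$. Apply Lemma 6 with $\kappa=\kappa_K$, which is finite by Lemma 2(a). By Lemma 8, at most $30\ell$ entries of $d$ are at most $1/2$. Fewer than $\ell$ entries exceed $\kappa\sqrt{K/\ell}$. The others lie in at most $\lceil\log_2(2\kappa\sqrt{K/\ell})\rceil$ dyadic intervals, and Lemma 9 applies to each interval. ∎

**Theorem 4.** For all $2\le L\le K$ there is a matrix with unit-norm columns on which the MMP is exact at level $K$, while
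$$K_{\rm BP}\le\ell,\qquad\kappa_K\le\exp(CK/\ell),$$
with $C$ absolute. For $L=2$ its size is $2K\times(2K+1)$.

*Proof.* Put $p=\lfloor2K/\ell\rfloor+1\ge3$, $s=1/5$ and $c=\sqrt{24}/5$. Take orthonormal vectors $e_{i,j}$, for $1\le i\le\ell$ and $1\le j<p$, and define $\ell$ chains by
$$\phi_{i,1}=\vartheta e_{i,1}+\sqrt{1-\vartheta^2}\,\zeta_i,\qquad\phi_{i,j}=-ce_{i,j-1}+se_{i,j}\ \ (1<j<p),\qquad\phi_{i,p}=-e_{i,p-1}.$$
For $\ell=1$, take $\vartheta=1$. For $\ell\ge2$, take $\vartheta=1/2$, and let the $\zeta_i$ be the unit vertices of a centered regular simplex orthogonal to all $e_{i,j}$. Then $N=\ell p>2K$ and $M=N-1$.

The kernel is spanned by a vector of full support that has the same entries in each chain. Its first two entries are $c/\vartheta$ and $1$, and the later ones sum to at most $s/(c-s)<0.26$. Thus any $2K$ columns are independent. Lemma 1 gives $K_{\rm BP}\le1$ for $\ell=1$, and $K_{\rm BP}<\ell$ otherwise.

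From position $2$ onward, a column is correlated only with its neighbors, and neighboring columns in these positions have inner product at most $1/5$ in absolute value. The argument for (5) applies without an error term. Only the first missing column of each chain can therefore reach $\|\Phi_S^*u\|_\infty$, and Lemma 3 proves exactness.

To bound $\kappa_K$, first note that $\|\Phi\|_2^2\le6$. Let $w$ have at most $K$ nonzero entries, and let $y_i$ be the norm of the component of $\Phi w$ in ${\rm span}\{e_{i,j}\}_j$. Adjacent entries $w',w''$ of chain $i$ satisfy $|w'|+2y_i\le5(|w''|+2y_i)$. Hence
$$|w_{i,j}|\le5^p(|w_{i,j'}|+2y_i)\quad\text{for all }j,j'.\tag{12}$$
More than half of the chains contain a zero entry, and in those chains $|w_{i,1}|\le2\cdot5^py_i$. If $\bar w$ is the mean of the $w_{i,1}$, the simplex component gives $\sum_i(w_{i,1}-\bar w)^2\le\frac43\|\Phi w\|_2^2$. These two facts imply $\sum_iw_{i,1}^2=O(25^p)\|\Phi w\|_2^2$. By (12), $\|w\|_2^2=O(p\,625^p)\|\Phi w\|_2^2$. Since $p\le3K/\ell$, the bound on $\kappa_K$ follows. ∎

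**Remark 3.** For large $\kappa$, taking $K/\ell$ to be a small multiple of $\ln\kappa$ in Theorem 4 gives $\kappa_K\le\kappa$ and a gap of order $\ell\ln\kappa$. Theorem 3 gives $O(\ell\ln^2\kappa)$ in this regime. We have not closed this difference, and we have not optimized the very large constant in Lemma 9.

### 3.3 The gap in noisy cases

The guarantees of [3] for $l_2$ and $l_\infty$ bounded noise require the smallest nonzero magnitude $x_{\min}$ to exceed a multiple of the noise level. Any guarantee of this form limits the gap, with no assumption on the RIC.

**Theorem 5.** Let $\Phi$ have unit-norm columns and let $c\ge1$. Suppose that the MMP returns ${\rm supp}(x)$ from $\Phi x+v$ whenever $x$ is $K$-sparse and $x_{\min}>c\|v\|_2$. Then, with $C$ absolute,
$$K-K_{\rm BP}\le C\ell\ln^2(2cK).$$
The same conclusion holds if the hypothesis is stated with $\|\Phi^*v\|_\infty$ in place of $\|v\|_2$.

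*Proof.* Since $\|\Phi^*v\|_\infty\le\|v\|_2$, the second hypothesis implies the first.

Suppose that $w$ is supported in a set $S$ of size $K$, with $w_i=\|w\|_\infty=1$ and $\|\Phi w\|_2<1/c$. Let $x$ equal $1$ at $i$, $2$ on $S\setminus\{i\}$ and $0$ elsewhere. Obtain $x'$ from $x-w$ by adding a small $\epsilon>0$ at an index $j\notin S$. Then $x'$ is $K$-sparse and
$$\Phi x'=\Phi x+v,\qquad v=\epsilon\phi_j-\Phi w,\qquad c\|v\|_2<1=x_{\min}.$$
The MMP would have to return two different supports on this input, which is impossible.

Therefore $\|\Phi w\|_2\ge\|w\|_2/(c\sqrt K)$ whenever $w$ has at most $K$ nonzero entries. Also $\|\Phi w\|_2\le\sqrt K\|w\|_2$, so $\kappa_K\le c^2K^2$. Taking $v=0$ shows that the MMP is exact at level $K$, and Theorem 3 applies. ∎

## 4 Conclusion

We have compared uniform recovery by the MMP and by BP on the same matrix. For a fixed RIC bound between $1/3$ and $1$ and large $K/(L-1)$, the largest advantage of the MMP is of order $(L-1)\ln(K/(L-1))$ nonzero entries. For fixed $L$, an advantage proportional to $K$ is possible, but it requires a superpolynomial restricted condition number. With unit-norm columns, it also rules out any polynomial noise guarantee. These results concern uniform recovery and do not address typical signals. The endpoint $\delta=1/3$ and the exact power of $\ln\kappa_K$ remain open.

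## Appendix A

We prove Lemma 9, writing $H,d$ for $H_{BB},d_B$.

For $\eta>0$, put $Z_\eta=H(H+\eta I)^{-1}$. Then $0\prec Z_\eta\prec I$ and $Z_\eta\preceq2Z_{2\eta}$. Consider the values $\eta_i=2^{i-1}/\theta_0$ for $i\ge0$. Every diagonal entry of $Z_{\eta_i}$ is at least $\theta_0$ for $i=0$, and is less than $\theta_0$ once $2^{i-1}\ge\kappa$.

Assign each $j\in B$ to the last $i$ with $(Z_{\eta_i})_{jj}\ge\theta_0$. This divides $B$ into at most $\log_2(4\kappa)$ classes. Fix a class $D$, with parameter $\eta$ and $Z=Z_\eta$. Then $\theta_0\le Z_{jj}<2\theta_0$ for $j\in D$. It suffices to prove that $|D|\le2^{47}\ell$.

By Lemma 4, there is $R\subseteq D$ with $|R|\ge\lfloor\theta_0|D|/4\rfloor$ and $Z_{RR}\succeq(\theta_0/4)I$. Define
$$Q(g)=g^*Hg+\eta\|g_{B\setminus R}\|_2^2=\eta\big[g^*(I-Z)^{-1}g-\|g_R\|_2^2\big].$$
Minimizing over the coordinates outside $R$ gives
$$Q(g)\ge\eta\,g_R^*\big[(I-Z_{RR})^{-1}-I\big]g_R\ge\frac{\eta\theta_0}4\|g_R\|_2^2.\tag{A1}$$

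The columns of $Z$ indexed by $R$ have squared norm $(Z^2)_{jj}\le Z_{jj}<2\theta_0$. Apply Lemma 5 to them, and apply it again to the columns that received the value $1$. The sum of the two colorings is a vector $f$, supported in $R$, with entries in $[-1,2]$. At least $|R|/16$ of its entries equal $2$, and $\|Zf\|_\infty\le1/4$.

Put $g^0=(I-Z)f$ and $W=\{j:g_j^0>5/4\}$. Then $W\subseteq R$, $|g_j^0|\le5/4$ outside $W$, and $g_j^0\ge7/4$ for at least $|R|/16$ indices. Moreover,
$$Q(g^0)\le\eta f^*(I-Z)f\le4\eta|R|.$$

Let $\lambda=t/(128\eta)$ and $\tau=5\lambda/4$. Maximize
$$F(g)=\sum_{j\in W}d_j(g_j-\tau)-\tfrac12Q(g)\quad\text{subject to}\quad|g_j|\le\tau\ \ (j\notin W).$$
The feasible vector $\lambda g^0$ shows that
$$\max F\ge\frac{\lambda t|R|}{32}-2\eta\lambda^2|R|=\frac{t^2|R|}{2^{13}\eta}.\tag{A2}$$

The coordinates in $W\subseteq R$ are unconstrained, so the maximizer satisfies $(Hg)_W=d_W$. By (P), the set $V=\{j:g_j>\tau\}\subseteq W$ has at most $\ell$ elements. Hence (A1) gives
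$$\max F\le d_V^*g_V-\frac{\eta\theta_0}8\|g_V\|_2^2\le\frac{2\|d_V\|_2^2}{\eta\theta_0}\le\frac{8t^2\ell}{\eta\theta_0}.\tag{A3}$$
Comparing (A2) and (A3) yields $|R|\le2^{30}\ell$. Therefore $|D|<4(|R|+1)/\theta_0\le2^{47}\ell$, which proves Lemma 9. ∎
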